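\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}
\numberwithin{equation}{section}
\def\theequation{\arabic{section}.\arabic{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}

\title{\LARGE \bf A Short Proof of the Tsinias--Theodosis Lie Algebraic Condition for Sampled-Data Feedback Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsinias and Theodosis proved that a smooth single-input system, affine in an unconstrained control, is semi-globally stabilizable by time-varying sampled-data feedback if it admits a smooth, positive definite and proper function satisfying certain Lie bracket conditions of arbitrary order. We give a short, self-contained proof that does not use the Campbell-Baker-Hausdorff formula. The bracket conditions are read off the coefficients of one nonnegative polynomial, and the feedback comes from a minimum time function. For each prescribed partition of times, one feedback works on the whole state space.
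\end{abstract}

\section{Introduction}

Sampled-data feedback is a standard means of stabilizing nonlinear systems that admit no continuous stabilizer (see for instance \cite{CLSS}, \cite{T10}, \cite{T12}). For autonomous systems
\begin{equation}\label{gen}
\dot x=F(x,u),\quad (x,u)\in\R^n\times\R^m,\quad F(0,0)=0,
\end{equation}
\textit{Weak Global Asymptotic Stabilization by Sampled-Data Feedback} (SDF-WGAS) is studied in \cite{T10}, \cite{T12}. A \textit{Semi-Global} version (SDF-SGAS), in which the sampling times are prescribed arbitrarily, is studied in \cite{TT15}, \cite{TT16}. The central result of the last two works, \cite[Proposition 3]{TT15}, concerns systems
\begin{equation}\label{aff}
\dot x=f(x)+ug(x),\quad (x,u)\in\R^n\times\R,\quad f(0)=0,
\end{equation}
with $f,g$ smooth ($C^\infty$). It allows the Artstein-Sontag inequality \cite{Art}, \cite{Son} to fail at a point, provided that a higher order condition on Lie brackets holds there. Related conditions for systems without drift are given in \cite{MR}.

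We regard a vector field $X$ as the operator $h\mapsto Xh:=(Dh)X$ on smooth functions, so that products of vector fields are compositions of operators. We write $\ad_XY:=[X,Y]=XY-YX$. The local flows of $f$ and $g$ are denoted by $\varphi_t$ and $\gamma_v$, respectively.

The proof outlined in \cite{TT15}, which refers to \cite{TT16} for the details, evaluates a Lyapunov function along a trajectory driven by the two input values $-\rho u_1$ and $u_1$. Its time derivatives of every order are analyzed by the Campbell-Baker-Hausdorff formula and an induction. The resulting brackets are expanded in powers of $u_1$, and $\rho$ is selected by a linear independence argument. A separate stabilization theorem, \cite[Proposition 2]{TT15}, then supplies the feedback. The later paper \cite{CT} extends this computation to more general hypotheses, and \cite{TT23} applies its conclusion to discontinuous Lyapunov functions.

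In this note we prove \cite[Proposition 3]{TT15} in full without using any of those results. We minimize the Lyapunov function $V$ over the closure of a reachable set. At a minimizer, the map $\gamma_{-v}\circ\varphi_t\circ\gamma_v\circ\varphi_s$ cannot decrease $V$ for small $s,t\ge0$ and small $v$. Hence a certain homogeneous Taylor polynomial in $(s,t,v)$ is nonnegative, and this excludes each of the bracket conditions in a few lines. The minimizer must therefore be the origin. To obtain a feedback, we move from each sample towards the next dyadic sublevel set of $V$ in nearly minimal time.

The tools are classical. Approximating the flow of $\pm g$ by large inputs, and conjugating the drift by that flow, belong to the saturation technique of Jurdjevic and Kupka \cite{JK}; see also \cite{Agr}. The expansion of a composition of flows as a product of exponentials is standard \cite{AS}, and is used in \cite{Sor} to derive higher order decrease conditions. Passing through nested sets by nearly optimal controls is in the spirit of \cite{CLSS} and of dynamic programming. Our contribution is the short proof obtained by combining them. The extensions in \cite{CT} and \cite{TT23} are not treated.

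Section II states a feedback criterion for \eqref{gen} (Proposition 1) and the theorem of Tsinias and Theodosis (Proposition 2). Section III contains complete proofs of both.

\section{Definitions and Main Results}

Let $F$ in \eqref{gen} be locally Lipschitz. We recall the two notions of stabilizability used in \cite{TT15}.

\begin{dfn}
System \eqref{gen} is \textit{SDF-SGAS} if the following holds for every $R>0$ and every partition
\begin{equation}\label{part}
0=T_1<T_2<\cdots,\qquad T_i\to\infty .
\end{equation}
There are a neighborhood $\Pi$ of zero containing $\{|x|\le R\}$ and a map $k:\R^+\times\Pi\to\R^m$, with each $k(\cdot,x)$ measurable and locally essentially bounded, such that the solutions of
\begin{equation}\label{loop}
\dot x=F(x,k(t,x(T_i))),\qquad t\in[T_i,T_{i+1}),
\end{equation}
with $x(0)\in\Pi$ have two properties.

\textit{Stability:} for each $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|\le\delta$ implies $|x(t)|\le\varepsilon$ for all $t\ge0$.

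\textit{Attractivity:} $x(t)\to0$ as $t\to\infty$.
\end{dfn}

\begin{dfn}
System \eqref{gen} is \textit{SDF-WGAS} if, for every $\tau>0$, these two properties can be achieved for all initial states in $\R^n$ with sampling times $t_1=0$, $t_{i+1}=t_i+T(x(t_i))$ tending to infinity, for some function $T$ with values in $(0,\tau]$. The feedback has the same regularity in $t$ as above, and may also depend on $x(0)$.
\end{dfn}

We say that $x$ can be \textit{steered within $U$} to $y$ in time $\theta\ge0$ if some piecewise constant input on $[0,\theta]$, with finitely many pieces, produces a trajectory from $x$ to $y$ that is contained in $U$.

\medskip
\textbf{Assumption 1:} \textit{There is a continuous, positive definite and proper function $V:\R^n\to\R^+$ such that, for every $c>0$, each point of $\{V<c\}$ can be steered within $\{V<c\}$ into every neighborhood of zero.}
\medskip

\begin{prop}
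Under Assumption 1, system \eqref{gen} is SDF-SGAS, with $\Pi=\R^n$, and SDF-WGAS.
\end{prop}
\medskip

For system \eqref{aff}, put
\[
f_j:=\ad_g^jf,\qquad j=0,1,2,\ldots
\]
Thus $f_0=f$, and $f_j$ is a bracket of order $j+1$.

\medskip
\begin{prop}[Tsinias and Theodosis]
Let $f,g$ in \eqref{aff} be smooth, and let $V:\R^n\to\R^+$ be smooth, positive definite and proper. Suppose that at each $x\ne0$ with $(gV)(x)=0$, either $(fV)(x)<0$, or there is an integer $N=N(x)\ge1$ such that
\begin{equation}\label{van}
\begin{gathered}
(f_{j_1}f_{j_2}\cdots f_{j_q}V)(x)=0\\
\text{whenever } q\ge1 \text{ and } \textstyle\sum_{p=1}^q(j_p+1)\le N,
\end{gathered}
\end{equation}
and one of the following holds:

\noindent(P1) $(f^{N+1}V)(x)<0$;

\noindent(P2) $N$ is odd and $(f_NV)(x)\ne0$;

\noindent(P3) $N$ is even and $(f_NV)(x)<0$;

\noindent(P4) $(f^{N+1}V)(x)=0$ and $((\ad_f^Ng)V)(x)\ne0$.

\noindent Then system \eqref{aff} is SDF-SGAS, with $\Pi=\R^n$, and SDF-WGAS.
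\end{prop}
\medskip

\begin{rem}
This statement contains \cite[Proposition 3]{TT15}. There, $(\Delta_1\cdots\Delta_qV)(x)$ is assumed to vanish for all $\Delta_p\in Lie\{f,g\}\setminus\{g\}$ whose orders sum to at most $N$, and \eqref{van} retains only the instances $\Delta_p=f_{j_p}$. (If a nonzero $f_j$ happens to equal $g$ as a vector field, use $2f_j$.) The brackets in (P2)--(P4) appear there as
\begin{align*}
[\ldots[[f,g],g],\ldots,g]&=(-1)^Nf_N,\\
[\ldots[[g,f],f],\ldots,f]&=(-1)^N\ad_f^Ng,
\end{align*}
which gives the same conditions. As in \cite{TT15}, $N(x)$ need not be bounded, the sampling periods need not be bounded above or away from zero, and no regularity or uniform bound of $k$ with respect to the state is asserted.
\end{rem}

\section{Proofs}

All the algebra is contained in the following lemma.

\medskip
\begin{lem}
Suppose that \eqref{van} and one of (P1)--(P4) hold at a point $z$, and for $(s,t,v)$ near zero put
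\begin{equation}\label{Phi}
\Phi(s,t,v):=(\gamma_{-v}\circ\varphi_t\circ\gamma_v\circ\varphi_s)(z).
\end{equation}
Then there are arbitrarily small $(s,t,v)$ with $s,t\ge0$ and $V(\Phi(s,t,v))<V(z)$.
\end{lem}
\medskip

\noindent\textit{Proof of Lemma 1:}
Give the four flows independent times and differentiate, starting with the outermost flow:
\[
\partial_{r_1}^a\partial_{r_2}^b\partial_{r_3}^c\partial_{r_4}^d
V(\gamma_{r_4}\varphi_{r_3}\gamma_{r_2}\varphi_{r_1}z)\big|_{r=0}
=(f^ag^bf^cg^dV)(z).
\]
Hence the Taylor series of $V\circ\Phi$ at zero is
\begin{equation}\label{ser1}
(e^{sf}e^{vg}e^{tf}e^{-vg}V)(z).
\end{equation}
All series here are formal, and no convergence is needed. The derivative in $v$ of $e^{vg}Xe^{-vg}$ is $e^{vg}[g,X]e^{-vg}$, so $e^{vg}fe^{-vg}=\sum_{j\ge0}v^jf_j/j!$. Since conjugation respects products, \eqref{ser1} equals
\begin{equation}\label{ser2}
\Big(e^{sf}\exp\Big(\sum_{j\ge0}\frac{tv^j}{j!}f_j\Big)V\Big)(z).
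\end{equation}
In \eqref{ser2} each occurrence of $f_j$, including $f_0=f$, carries a monomial of degree $j+1$ in $(s,t,v)$. By \eqref{van}, the terms of degrees $1,\ldots,N$ therefore vanish. Let $P$ be the homogeneous part of degree $N+1$.

Suppose that the conclusion fails. Then Taylor's theorem gives
\begin{equation}\label{pos}
P(s,t,v)=\lim_{\varepsilon\downarrow0}
\frac{V(\Phi(\varepsilon s,\varepsilon t,\varepsilon v))-V(z)}{\varepsilon^{N+1}}\ge0
\end{equation}
for all $s,t\ge0$ and $v\in\R$. We show that this excludes all four properties.

\textit{(P1).} Setting $v=0$ in \eqref{ser1}, we get
\begin{equation}\label{v0}
P(s,t,0)=\frac{(s+t)^{N+1}}{(N+1)!}(f^{N+1}V)(z),
\end{equation}
so $(f^{N+1}V)(z)\ge0$.

\textit{(P2) and (P3).} By \eqref{ser2}, for fixed $v$,
\[
P(0,t,v)=\frac{tv^N}{N!}(f_NV)(z)+O(t^2).
\]
Dividing by $t$ and letting $t\downarrow0$ gives $v^N(f_NV)(z)\ge0$ for $v=\pm1$. Thus $(f_NV)(z)$ is zero if $N$ is odd, and nonnegative if $N$ is even.

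\textit{(P4).} Suppose that $(f^{N+1}V)(z)=0$. By \eqref{pos} and \eqref{v0}, $P(s,t,\cdot)$ has a minimum at $v=0$ for all $s,t\ge0$. Hence $\partial_vP(s,t,0)$ is the zero polynomial. Put $a_i:=(f^igf^{N-i}V)(z)$ for $0\le i\le N$. By \eqref{ser1}, the coefficient of $s^it^{N-i}v$ in $P$ is $(a_i-a_N)/(i!\,(N-i)!)$. So all the $a_i$ are equal, and
\[
((\ad_f^Ng)V)(z)=\sum_{i=0}^N(-1)^{N-i}\binom Ni a_i=0 .
\]

None of (P1)--(P4) holds at $z$, a contradiction. $\blacksquare$

\medskip
\noindent\textit{Proof of Proposition 2:}
By Proposition 1, proved below, it suffices to verify Assumption 1. Fix $c>0$ and $x\in U:=\{V<c\}$. Let $S$ be the set of points to which $x$ can be steered within $U$. Its closure $\overline S$ is compact because $V$ is proper. Let $z$ minimize $V$ on $\overline S$. Then $V(z)\le V(x)$, so $z\in U$. We must show that $z=0$.

First, \textit{an arc of an integral curve of $f$, $g$ or $-g$ that starts in $\overline S$ and is contained in $U$ ends in $\overline S$.} Indeed, let the arc start at $y$ and have duration $r$, and take $y_\nu\in S$ with $y_\nu\to y$. For $f$, apply the input $0$ from $y_\nu$ for time $r$. For $\pm g$, apply the input $\pm\nu$ for time $r/\nu$, which amounts to following $\pm g+f/\nu$ for time $r$. By continuous dependence on initial data and parameters, these curves exist for large $\nu$ and converge uniformly to the given arc. Since $U$ is open, they eventually lie in $U$, and then their endpoints belong to $S$.

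Apply this to short arcs near $z$. For all small $(s,t,v)$ with $s,t\ge0$, the points $\gamma_v(z)$, $\varphi_s(z)$ and $\Phi(s,t,v)$ belong to $\overline S$, so $V$ is at least $V(z)$ at each of them. The first two give $(gV)(z)=0$ and $(fV)(z)\ge0$. If $z\ne0$, the hypothesis then yields \eqref{van} and one of (P1)--(P4) at $z$, and Lemma 1 contradicts $V(\Phi(s,t,v))\ge V(z)$. Hence $z=0$. $\blacksquare$

\medskip
\noindent\textit{Proof of Proposition 1:}
Fix a partition \eqref{part} and put $h_i:=T_{i+1}-T_i$. The nested bounded open sets
\[
U_\ell:=\{V<2^{-\ell}\},\qquad \ell\in\mathbb Z,
\]
cover $\R^n$ and form a neighborhood basis of zero. For $x\ne0$, let $\ell(x)$ be the largest $\ell$ with $x\in U_\ell$. Let $\Theta(x)\ge0$ be the infimum of the times in which $x$ can be steered within $U_{\ell(x)}$ into $U_{\ell(x)+1}$. It is finite by Assumption 1.

For each $i$ and each $x\ne0$, with $\ell=\ell(x)$, choose an input $u_{i,x}$ made of two parts.

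(a) Steer $x$ within $U_\ell$ into $U_{\ell+1}$, in a time
\begin{equation}\label{near}
\theta_{i,x}<\Theta(x)+h_i/2 .
\end{equation}

(b) Then remain in $U_{\ell+1}$ for a time at least $h_i$.

\noindent Part (b) is possible because $F(0,0)=0$: from all points near enough to zero, the input $0$ keeps the state in $U_{\ell+1}$ for time $h_i$, and Assumption 1 lets us first reach such a point within $U_{\ell+1}$.

Define $k(t,0):=0$ and, for $x\ne0$,
\begin{equation}\label{fb}
k(t,x):=u_{i,x}(t-T_i),\qquad t\in[T_i,T_{i+1}).
\end{equation}
Each $k(\cdot,x)$ is piecewise constant, with finitely many pieces on every bounded interval. Let $x(\cdot)$ solve \eqref{loop} and write $x_i:=x(T_i)$. By (a), (b) and induction over the sampling intervals, the solution exists for all $t\ge0$ and
\begin{equation}\label{inv}
x_i\in U_\ell\ \Longrightarrow\ x(t)\in U_\ell\quad\text{for all }t\ge T_i .
\end{equation}
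This proves stability.

If $x(t)$ does not tend to zero, then by \eqref{inv} no $x_i$ is zero, and the nondecreasing sequence $\ell(x_i)$ equals a constant $\ell$ for all large $i$. For those $i$ we have $\theta_{i,x_i}>h_i$, since otherwise (b) would give $x_{i+1}\in U_{\ell+1}$. The unused portion of (a) then steers $x_{i+1}$ within $U_\ell$ into $U_{\ell+1}$, so by \eqref{near}
\[
\Theta(x_{i+1})\le\theta_{i,x_i}-h_i<\Theta(x_i)-h_i/2 .
\]
As $\sum_ih_i=\infty$, this contradicts $\Theta\ge0$. Attractivity follows, and \eqref{gen} is SDF-SGAS with $\Pi=\R^n$.

Finally, given $\tau>0$, the feedback \eqref{fb} for the partition $T_i=(i-1)\tau$ satisfies Definition 2 with $T\equiv\tau$. Hence \eqref{gen} is also SDF-WGAS. $\blacksquare$

\end{document}
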